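# A Short Proof of Tight Bounds on Double-Sided Myopic Algorithms

Claude

*Autonomous unpublished manuscript*

### Abstract

Huang and Borodin introduced double-sided myopic algorithms to model the double greedy approach to unconstrained submodular maximization. Their main theorem states that a deterministic algorithm of this kind, querying the partial solutions it has attained, cannot beat the ratio 0.432, even if it orders the items adaptively. Their hard function is a table of 256 values, found by linear programming and checked by computer. We replace the table by a one-line formula that can be verified by hand. The formula gives the bound $\frac{k+1}{3k+1}$ on $4k$ items, so the ratio $\frac13$ of deterministic double greedy is optimal in this model. A correction term extends the bound to their strongest query type.

## 1 Introduction

Maximizing a non-negative submodular function without constraints is a common generalization of Max-Cut and Max-Di-Cut. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [4] makes one pass over the items, accepting or rejecting each on the basis of two marginal values. Its approximation ratio is $\frac12$ with random decisions and $\frac13$ with deterministic ones.

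Could a better decision rule, or a better order of the items, make up for the lack of randomness? Huang and Borodin [7] formalized this question using the priority algorithms of Borodin, Nielsen and Rackoff [2], and proved that $\frac12$ is out of reach. This paper gives an elementary proof of their theorem, which also determines the best possible constant.

### 1.1 Related Work

The closest work is [7], which defines three increasingly strong query types (recalled in Section 2) and proves the following bounds.

| Result in [7] | Ordering | Queries | Bound | Method |
|---|---|---|---|---|
| Theorem 1.1 | online | Q-Type 3 | $\frac{2}{3\sqrt3}\approx0.385$ | Max-Di-Cut bound of Bar-Noy and Lampis [1] |
| Theorem 1.2 | fixed | Q-Type 2 | 0.428 | computer-solved LP |
| Theorem 1.3 | fixed | Q-Type 3 | 0.450 | computer-solved LP |
| Theorem 1.4 | adaptive | Q-Type 2 | 0.432 | computer-solved LP |

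The last row is the main theorem, announced in the abstract of [7]. We know of no other proof of it.

Examples on which particular double greedy rules achieve only $\frac13+\epsilon$ appear in [4] and, over the integer lattice, in Gottschalk and Peis [6]. Buchbinder and Feldman [3] reach $\frac12$ deterministically by maintaining many partial solutions, which the myopic model does not allow. Feige, Mirrokni and Vondrák [5] show that beating $\frac12$ by a constant takes exponentially many value queries.

We borrow two ideas. From [7] comes the adversary that keeps items indistinguishable, and declares an item harmful if it is accepted and useful if it is rejected. From [5] comes the idea of hiding the two sides of a complete bipartite graph. The new ingredients are the explicit functions and an adversary that stops after $k$ equal decisions. Our proofs use no result from these papers.

### 1.2 Basic Definitions

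Let $\mathcal N$ be a finite set of items and $f:2^{\mathcal N}\to\mathbb R_{\ge0}$. Write $S+u$ for $S\cup\{u\}$, and put

$$\bar f(S)=f(\mathcal N\setminus S),\qquad \rho(u|S)=f(S+u)-f(S),\qquad \bar\rho(u|S)=\bar f(S+u)-\bar f(S).$$

The function $f$ is *submodular* if the *second difference* $\rho(u|S+v)-\rho(u|S)$ is at most $0$ for every $S$ and all distinct $u,v\notin S$. This expression is symmetric in $u$ and $v$. Directed cut functions are submodular, as are concave functions of $|S\cap B|$ for a fixed set $B$, and sums of submodular functions. The problem is to approximate $\mathrm{OPT}=\max_S f(S)$.

### 1.3 Our Contribution

**Theorem 1.1.** *For every $k\ge1$ there is a single non-negative submodular function on $4k$ items with the following property. Every deterministic online, fixed priority or adaptive priority double-sided myopic algorithm of Q-Type 2 returns, for some naming of the items, a set of value at most $\frac{k+1}{3k+1}\mathrm{OPT}$.*

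Choosing the names is the same freedom that the adversary of [7] uses when it picks among indistinguishable items. With $k=2$ we get $\frac37<0.432$, which is the main theorem of [7] on the same number of items, eight. With $k=3$ we get $\frac25$, which also implies their Theorem 1.2.

A separate, short argument handles the strongest queries.

**Theorem 1.2.** *For every $k\ge1$ and every deterministic online, fixed priority or adaptive priority double-sided myopic algorithm of Q-Type 3, there is a non-negative submodular function on $k^2+2k+2$ items on which the algorithm returns a set of value at most $\frac{k+1}{3k+1}\mathrm{OPT}$.*

Already $k=5$ gives $\frac38$, which is below all four ratios in the table. Adaptive algorithms of Q-Type 3 were not treated in [7]. One difference should be noted: the function in our Theorem 1.2 depends on the algorithm beyond the naming of items, whereas the 0.450 bound of [7] uses a single function.

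## 2 The Double-Sided Myopic Model

We recall the model of [7]. The algorithm knows $|\mathcal N|$. In round $i$ one undecided item is selected, and the algorithm accepts or rejects it for good. Let $X_i$ and $Y_i$ be the accepted and rejected sets after round $i$, with $X_0=Y_0=\emptyset$. The output is the final accepted set.

The query type specifies which marginals of an undecided item $u$ are *visible* in round $i$.

- **Q-Type 1:** $\rho(u|X_{i-1})$ and $\bar\rho(u|Y_{i-1})$.
- **Q-Type 2:** $\rho(u|X_j)$ and $\bar\rho(u|Y_j)$ for $0\le j<i$.
- **Q-Type 3:** $\rho(u|S)$ and $\bar\rho(u|S)$ for all $S\subseteq X_{i-1}\cup Y_{i-1}$.

An *online* algorithm receives the items in an order it does not control. A *fixed priority* algorithm ranks them once, by a function of $\rho(u|\emptyset)$ and $\bar\rho(u|\emptyset)$. An *adaptive priority* algorithm ranks the undecided items anew in each round, by a function of their visible marginals. Memory and computation are unrestricted.

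To treat the three cases together, we give the algorithm more power. It is told $f(\emptyset)$ and $\bar f(\emptyset)$. In every round it is told the visible marginals of *all* undecided items, and it then chooses both an item and a decision. Once the arrival order and the tie-breaking rule are fixed in terms of the item names, each case above is an algorithm of this kind. The only property we use is that its moves are determined by the numbers it has been told.

## 3 A $\frac13+\epsilon$ Inapproximation for Adaptive Priority Algorithms

Fix $k\ge1$ and a ground set with $|\mathcal N|\ge4k$. Let $T(j)=j(j+1)/2$ for integers $j\ge0$, and $T(j)=0$ for $j<0$. Then

$$T(j)-T(j-1)=j_+:=\max(j,0),$$

so $T$ is non-negative, non-decreasing and convex.

### 3.1 The Adversarial Strategy

The adversary gives its answers first and chooses the function afterwards. It announces $f(\emptyset)=\bar f(\emptyset)=0$. When the current accepted and rejected sets are $X$ and $Y$, it reports the visible marginals of every undecided item $u$ as

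$$\rho(u|S)=k-|S\cap X|,\qquad \bar\rho(u|S)=k-|S\cap Y|.$$

It stops as soon as $|X|=k$ or $|Y|=k$, which takes at most $2k-1$ rounds. From now on, $X$ and $Y$ denote the two sets at that moment.

Choose disjoint sets $A\supseteq X$ and $R\supseteq Y$, each of size $k$, and let $D=\mathcal N\setminus(A\cup R)$. Then $|D|\ge2k$, and

$$X=A\quad\text{or}\quad Y=R. \tag{1}$$

Each reported marginal refers to a set $S$ of items decided in earlier rounds. So $S\subseteq A\cup R$, and the reports read

$$\rho(u|S)=k-|S\cap A|,\qquad \bar\rho(u|S)=k-|S\cap R|. \tag{2}$$

**Lemma 3.1.** *On any function $f$ satisfying the following conditions, the algorithm returns a set of value at most $\frac{k+1}{3k+1}\mathrm{OPT}$.*

- **Cond. 1.** *All the adversary's reports are true of $f$.*
- **Cond. 2.** *$f(S)\le T(k)$ whenever $X\subseteq S\subseteq\mathcal N\setminus Y$.*
- **Cond. 3.** *$f(S^*)\ge T(k)+k^2$ for some $S^*$.*

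*Proof.* The algorithm is deterministic, so by Cond. 1 its run on $f$ begins by accepting the items of $X$ and rejecting those of $Y$. By Cond. 2 and 3, its ratio is at most $T(k)/(T(k)+k^2)=\frac{k+1}{3k+1}$. ∎

### 3.2 An Explicit Construction for Q-Type 2

Define

$$\boxed{f(S)=T(k)+|R\cap S|\cdot|A\setminus S|-T\big(k-|(A\cup D)\cap S|\big)-T\big(k-|(R\cup D)\setminus S|\big).} \tag{3}$$

The product is the cut function of the complete bipartite digraph from $R$ to $A$. We call the two subtracted terms *penalties*. They make all items look alike on the sets that the algorithm can query, and both vanish on sets that contain $k$ items of $D$ and omit $k$ others.

Formula (3) has a symmetry that halves the work: **replacing $S$ by its complement has the same effect as exchanging $A$ and $R$.**

**Claim 3.2.** *The function $f$ is submodular and non-negative, and $f(\emptyset)=\bar f(\emptyset)=0$.*

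*Proof.* Since $T$ is convex, $f$ is the sum of a constant, a directed cut function, and concave functions of $|(A\cup D)\cap S|$ and $|(R\cup D)\cap S|$. Hence it is submodular.

Since $|D|\ge2k$, every $S$ contains $k$ items of $D$ or omits $k$ items of $D$. So one penalty is zero. The other is at most $T(k)$, which gives $f(S)\ge0$.

Finally, $f(\emptyset)=T(k)-T(k)=0$, and $\bar f(\emptyset)=0$ by symmetry. ∎

*Proof of Theorem 1.1.* Take $|\mathcal N|=4k$. Up to the names of the items, (3) is then one function, independent of the algorithm. We check the conditions of Lemma 3.1.

**Cond. 1.** Let $S\subseteq A\cup R$ and $u\notin S$. Both $S$ and $S+u$ omit at least $2k-1\ge k$ items of $D$, so the second penalty vanishes on both. Adding an item of $R$ raises the cut by $k-|S\cap A|$. Adding an item of $A\cup D$ lowers the first penalty by the same amount, and an item of $A$ also lowers the cut by $|S\cap R|$. Thus

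$$\rho(u|S)=\begin{cases}k-|S\cap A| & \text{if } u\in R\cup D,\\ k-|S\cap A|-|S\cap R| & \text{if } u\in A.\end{cases} \tag{4}$$

Under Q-Type 2, $\rho(u|S)$ is reported only for sets $S=X_j\subseteq A$. For these $S\cap R=\emptyset$, so (4) agrees with (2). The reports on $\bar\rho$ are true by symmetry.

**Cond. 2.** If $X\subseteq S\subseteq\mathcal N\setminus Y$, then by (1) either $A\setminus S$ or $R\cap S$ is empty. The cut term is therefore zero, and $f(S)\le T(k)$.

**Cond. 3.** Let $S^*$ consist of $R$ and $k$ items of $D$. Both penalties vanish, so $f(S^*)=T(k)+k^2$. ∎

This completes the proof of the main theorem of [7].

## 4 Extension to Q-Type 3

By (4), the only discrepancy that Q-Type 3 queries can expose in $\rho$ is the term $|S\cap R|$ for $u\in A$. It comes from arcs whose tail was decided before their head. We cancel these arcs when $S$ avoids $D$, make the symmetric correction when $S$ contains $D$, and interpolate in between.

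Run the adversary of Section 3.1 against a Q-Type 3 algorithm on $k^2+2k+2$ items, so that $m:=|D|=k^2+2\ge2k$. Order $A\cup R$ by listing $X\cup Y$ in the order of decision, followed by the remaining items in any order. Call this order $\prec$. Define

$$I(S)=\big|\{(a,r)\in A\times R:\ r\prec a,\ \ a\in S,\ r\in S\}\big|,$$

$$J(S)=\big|\{(a,r)\in A\times R:\ a\prec r,\ \ a\notin S,\ r\notin S\}\big|.$$

Let $\theta_0=0$, $\theta_m=1$, and $\theta_d=(d-1)/k^2$ for $1\le d\le m-1$. The corrected function is

$$g(S)=f(S)+(1-\theta_d)\,I(S)+\theta_d\,J(S),\qquad\text{where } d=|S\cap D|. \tag{5}$$

Since $\theta_{m-d}=1-\theta_d$, complementing $S$ again amounts to exchanging $A$ and $R$. Also $g\ge f\ge0$ and $g(\emptyset)=\bar g(\emptyset)=0$.

**Claim 4.1.** *The function $g$ is submodular.*

*Proof.* Let $u,v\notin S$ be distinct, and suppose first that both lie in $A\cup R$. Adding them does not change $d$. If they lie on the same side, $I$ and $J$ have second difference $0$, and Claim 3.2 applies. If they lie on opposite sides, one of $I,J$ has second difference $1$ and the other $0$. The correction then contributes at most $1$, the cut term contributes $-1$, and the remaining terms of (3) contribute at most $0$.

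Otherwise we may assume $u\in D$. Put $x=|S\cap A|$ and $y=|S\cap R|$. By (3) and (5),

$$g(S+u)-g(S)=(k-x-d)_+-(y+d+1-m)_++(\theta_{d+1}-\theta_d)\big(J(S)-I(S)\big). \tag{6}$$

We show that (6) does not increase when $v$ is added to $S$. The first two terms, taken with their signs, never increase. If $v\in A\cup R$, neither does the third, because $I$ is non-decreasing and $J$ is non-increasing.

If $v\in D$, then $d\le m-2$ and only $d$ changes. The slope $\theta_{d+1}-\theta_d$ is $0$ for $d\in\{0,m-1\}$ and $1/k^2$ in between, and $0\le I,J\le k^2$. So the third term rises by at most $1$, and it can rise in only two situations.

- $d=0$ and $J(S)>0$. Then $x<k$, so the first term falls by $1$.
- $d=m-2$ and $I(S)>0$. Then $y\ge1$, so the second term falls from $-(y-1)$ to $-y$.

In both situations the rise is cancelled. ∎

*Proof of Theorem 1.2.* We apply Lemma 3.1 to $g$.

**Cond. 1.** Consider a reported marginal $\rho(u|S)$. The set $S+u$ has at most one item of $D$, and $\theta_0=\theta_1=0$, so $g=f+I$ on both $S$ and $S+u$. If $u\in A\cup R$, then every item of $S$ precedes $u$. Hence $I(S+u)-I(S)$ equals $|S\cap R|$ for $u\in A$, and $0$ for $u\in R\cup D$. Adding this to (4) gives (2). The reports on $\bar\rho$ are true by symmetry.

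**Cond. 2.** Let $X\subseteq S\subseteq\mathcal N\setminus Y$. By (1), every pair $(a,r)\in A\times R$ has a member in $X\cup Y$, so its earlier member lies in $X\cup Y$. If that member is $r$, then $r\notin S$. If it is $a$, then $a\in S$. Thus $I(S)=J(S)=0$, and $g(S)=f(S)\le T(k)$ as before.

**Cond. 3.** For the same $S^*$ as before, $g(S^*)\ge f(S^*)=T(k)+k^2$. ∎

## 5 Discussion and Open Problems

Deterministic double greedy accepts the $i$-th item $u$ exactly when $\rho(u|X_{i-1})\ge\bar\rho(u|Y_{i-1})$. It is an online algorithm of Q-Type 1, and it returns at least $\frac13\mathrm{OPT}$ on every non-negative submodular function [4]. Letting $k\to\infty$ in Theorem 1.2 shows that the best deterministic ratio is exactly $\frac13$ for all nine combinations of ordering and query type. This closes the gap between $\frac13$ and 0.432 left open in [7].

Two questions are not addressed by our argument. First, the hard functions are not cut functions, so they do not determine how well adaptive priority algorithms can approximate Max-Di-Cut. Second, the function (5) depends on the order of the algorithm's decisions. We do not know whether, for each $\epsilon>0$, a single function up to renaming holds every deterministic Q-Type 3 algorithm to $\frac13+\epsilon$.
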